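\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Ag}{\mathcal A}
\newcommand{\Ho}{\mathcal H}

\title{Unavoidable Envy in Graphical House Allocation:\\ Near-Tight Bounds from Balanced Separators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \textsc{Graphical House Allocation}, each of $n$ agents occupies a vertex of a graph, receives one of $m\ge n$ houses, and may envy its neighbours. Earlier work asks how quickly the number of envious agents can be minimized. We ask how large this minimum can be when the graph has small balanced separators and each agent sorts the houses into $q$ levels in its own way. We need no spare houses and no bound on the degrees.

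For approval preferences ($q=2$), the worst case is $\Theta(\log n)$ on trees and $\Theta(\sqrt n)$ on planar graphs. A third level changes the exponents. For $3\le q\le n$, the worst case is $\sqrt{qn}$ on trees and $q^{1/3}n^{2/3}$ on planar graphs, up to factors of $O(\log^2 n)$ and $O(\log n)$ respectively. Deterministic polynomial-time algorithms attain these upper bounds. We prove corresponding existence bounds for every hereditary class with separators of size $O(n^\beta)$, where $\beta<1$.

Even when a zero-envy allocation exists, it is NP-hard to find one with $o(\sqrt n)$ envious agents for approval preferences on planar graphs. With three levels, it is NP-hard to achieve $o(\sqrt n)$ on trees or $o(n^{2/3})$ on planar graphs.
\end{abstract}

\section{Introduction}

When offices are handed out to employees, or rooms to students, people mostly compare what they receive with what their acquaintances receive. \textsc{Graphical House Allocation} models this with a graph on the agents. Each agent gets one house, and it is \emph{envious} if it would rather have the house of a neighbour. Some envy is usually unavoidable, so one looks for an allocation with few envious agents.

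Dhar, Hota, Dey and Kolay~\cite{dhar} study this objective for approval preferences, where each agent names a set of preferred houses. They ask which properties of the agent graph can be exploited. One of their answers is an exact algorithm for graphs with small balanced separators, such as planar graphs. It runs in exponential time, and it does not tell us in advance whether the best allocation leaves ten agents envious or half of them.

In this paper we show that separators bound the optimum itself. If all agents have the same preferences, this is easy to believe: cut the graph into regions and fill each region with equally good houses. When agents disagree, there is no common notion of equally good houses. There is also a second obstacle. A separator agent must receive some house, and that house may be seen and envied by almost everyone else. We overcome both obstacles, and find that the cost of the second depends sharply on whether agents distinguish two levels of quality or three.

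\subsection{Contributions}

Each agent assigns every house a level in $\{1,\dots,q\}$. The case $q=2$ is the model of~\cite{dhar}. Table~\ref{tab} gives our bounds on the number of envious agents that may be unavoidable.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|cc}
Agent graphs & $q=2$ & $3\le q\le n$, lower & $3\le q\le n$, upper\\ \hline
Trees; fixed treewidth $\ge1$ & $\Theta(\log n)$ & $\Omega(\sqrt{qn})$ & $O(\sqrt{qn}\log^2 n)$\\
Planar graphs & $\Theta(\sqrt n)$ & $\Omega(q^{1/3}n^{2/3})$ & $O(q^{1/3}n^{2/3}\log n)$\\
$O(n^\beta)$ separators, $0<\beta<1$ & $O(n^\beta)$ & $\Omega(q^\gamma n^{1-\gamma})$ & $O(q^\gamma n^{1-\gamma}\log^{3\gamma}n)$
\end{tabular}
\caption{Worst-case minimum envy, with $\gamma=(1-\beta)/(2-\beta)$. In the last row, the upper bounds hold for every hereditary class with such separators, and the lower bound holds for some such class.}\label{tab}
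\end{table}

First, for approval preferences, we show that the minimum envy is less than the treedepth of the graph (Theorem~\ref{thm:td}). It follows that, for $0<\beta<1$, a hereditary class guarantees envy $O(n^\beta)$ if and only if it has balanced separators of size $O(n^\beta)$ (Corollary~\ref{cor:approval}).

Next comes our main result, the upper bound for arbitrary $q$ (Theorem~\ref{thm:main}). The algorithm serves small blocks of agents one after another and serves the separator last. Multiplicative weights track which unallocated houses are coveted by agents already served. The key lemma shows that, at a small cost in envy, a block can remove as much weight from the unallocated houses as it adds. All our upper bounds are attained in polynomial time whenever the separators can be found in polynomial time.

We then prove the lower bounds for $q\ge3$ (Theorem~\ref{thm:lower}). The jump between two and three levels is caused by vertices of high degree: for fixed $q$ and bounded degree, the upper bounds for $q=2$ continue to hold (Proposition~\ref{prop:deg}). Our results also apply to arbitrary utilities in $[0,1]$ if envy of at most $\varepsilon$ is tolerated (Corollary~\ref{cor:cardinal}).

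Finally, an absolute guarantee is also an additive approximation, and we show that ours are essentially the best possible in three cases, unless $\mathsf P=\mathsf{NP}$ (Theorems~\ref{thm:hard3} and~\ref{thm:hard2}). For the problem of~\cite{dhar} on planar graphs, the best additive error achievable in polynomial time is $\Theta(\sqrt n)$. For fixed $q\ge3$ it is $n^{2/3}$ on planar graphs and $\sqrt n$ on trees, up to logarithmic factors.

\subsection{Related Work}

For the complete graph, Gan, Suksompong and Voudouris~\cite{gan} decide whether an envy-free allocation exists by repeatedly deleting over-demanded houses. Our Lemma~\ref{lem:auction} is their procedure, with reservation levels added and the deletions counted. Kamiyama, Manurangsi and Suksompong~\cite{kamiyama} prove that minimizing the number of envious agents is NP-hard. Madathil, Misra and Sethia~\cite{madathil} study several measures of envy. Their reduction of approval instances to at most $2(n-1)$ houses is closely related to the count in Lemma~\ref{lem:auction} for $q=2$.

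Beynier et al.~\cite{beynier} introduce envy along a network for strict rankings. They show that deciding envy-freeness is NP-hard even on a matching. Hosseini et al.~\cite{hosseini23,hosseini24} minimize the total envy over the edges when all agents have the same valuation, and bound it using cutwidth.

Dhar et al.~\cite{dhar} prove NP-hardness on complete bipartite, split and cubic graphs. For classes with separators of size $f(n)$, they give an exact algorithm with running time $2^{m+O(f(n)\log^2n+n)}$. Inamdar, Jain and Pandey~\cite{inamdar} give exact and parameterized algorithms for total envy with non-identical valuations. They also prove the closest earlier guarantee that we know of: with approval preferences and maximum degree one, at most one agent need be envious. This is a special case of Theorem~\ref{thm:td}, since such graphs have treedepth at most two.

\section{Preliminaries}

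Write $[q]=\{1,\dots,q\}$. Logarithms are to base $2$ unless indicated otherwise. A \emph{$q$-level instance} consists of a graph $G$ on a set $\Ag$ of $n$ agents, a set $\Ho$ of $m\ge n$ houses, and a function $u_a:\Ho\to[q]$ for each agent $a$. An \emph{allocation} is an injection $\phi:\Ag\to\Ho$. Agent $a$ \emph{envies} a neighbour $b$ if $u_a(\phi(b))>u_a(\phi(a))$. The \emph{envy} of $\phi$ is the number of agents who envy some neighbour.

When $q=2$, we say that $a$ \emph{prefers} the houses of level $2$, and that $a$ is \emph{happy} if it holds one. Minimizing envy is then the problem \textsc{Optimal House Allocation of Agent Network} of~\cite{dhar}. We write $W_q(G)$ for the largest value of the minimum envy over all $q$-level instances on $G$.

\paragraph{Separators.}
A \emph{balanced separator} of an $x$-vertex graph is a vertex set whose complement splits into two \emph{sides}, each of size at most $2x/3$, with no edge between them. For $0\le\beta<1$, call a graph class \emph{$\beta$-separable} if it is hereditary (closed under induced subgraphs) and, for some constant $c\ge1$, each $x$-vertex member has a balanced separator of size at most $cx^\beta$. Hidden constants may depend on the class, but not on $q$.

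Bounded treewidth gives $\beta=0$. Planar graphs~\cite{lt79}, and all proper minor-closed classes~\cite{ast}, give $\beta=1/2$. In these cases the separators can be found in polynomial time. Every $\beta$-separable class is sparse: there is a constant $d\ge1$ such that each $x$-vertex member has at most $dx$ edges~\cite{lrt,dn}.

A \emph{hierarchy} for a nonempty set $A$ of agents is the rooted tree obtained by separating recursively. Each node $t$ has a set $V_t$ and a balanced separator $S_t$ of $G[V_t]$ with $|S_t|\le c|V_t|^\beta$. The root has $V_t=A$, and the children of $t$ correspond to the nonempty sides. The sets $S_t$ partition $A$. The tree has at most $\lambda=1+\log_{3/2}n$ layers, and the sets $V_t$ in one layer are disjoint. If $|A|\le B$, the separators on any root-to-leaf path have total size at most
\begin{equation}\label{eq:w}
w(B)=\Bigg\lceil\sum_{0\le i\le\log_{3/2}B}c\,\big((2/3)^iB\big)^\beta\Bigg\rceil
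=\begin{cases}O(B^\beta)&\text{if }\beta>0,\\ O(\log 2B)&\text{if }\beta=0.\end{cases}
\end{equation}
Every neighbour of $V_t$ in $A\setminus V_t$ lies in the separator of an ancestor of $t$, so there are at most $w(B)$ of them. We also need the following standard division (cf.~\cite{lt80}).

\begin{lemma}\label{lem:divide}
Let $G$ be an $n$-vertex graph from a $\beta$-separable class, and let $B\in[n]$. After removing $O(nB^{\beta-1})$ vertices, the rest can be partitioned into at most $6n/B$ \emph{blocks} of size at most $B$, with no edges between blocks.
\end{lemma}
\begin{proof}
Take a hierarchy and remove $S_t$ whenever $|V_t|>B$. The blocks are the maximal sets $V_t$ of size at most $B$. For each $i\ge0$, the sets with $(3/2)^iB<|V_t|\le(3/2)^{i+1}B$ are disjoint, so there are at most $(2/3)^in/B$ of them. Hence at most $3n/B$ nodes have $|V_t|>B$, and each has at most two children. The number of removed vertices is at most $\sum_i(2/3)^i(n/B)\,c\,((3/2)^{i+1}B)^\beta=O(nB^{\beta-1})$.
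\end{proof}

\paragraph{Deleting over-demanded houses.}
Our basic subroutine is adapted from~\cite{gan}.

\begin{lemma}\label{lem:auction}
Let $A\ne\emptyset$ be a set of agents, $Y$ a set of houses, and $r_a\in\{0,\dots,q\}$ a reservation level for each $a\in A$. In polynomial time we can find $D\subseteq Y$ with $|D|<q|A|$, and an injection from
\[X=\{a\in A: u_a(h)>r_a\text{ for some }h\in Y\setminus D\}\]
to $Y\setminus D$ that gives each $a\in X$ one of its best houses in $Y\setminus D$.

In particular, if $|Y|\ge q|A|$ and all $r_a=0$, then $X=A$ and no agent of $A$ envies another.
\end{lemma}
\begin{proof}
Start with $D=\emptyset$, and join each agent of the current set $X$ to its best houses in $Y\setminus D$. If a matching covers $X$, stop. Otherwise a maximum matching yields a set $Z\subseteq X$ that violates Hall's condition, that is, $Z$ is joined to fewer than $|Z|$ houses. Add these houses to $D$ and repeat.

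Let $\pi_a$ be the maximum of $r_a$ and the values $u_a(h)$ for $h\in Y\setminus D$. A round lowers $\pi_a$ for all $a\in Z$ and raises it for no agent. So in each round $\sum_a\pi_a$ falls by more than $|D|$ grows. This sum lies between $0$ and $q|A|$, which gives $|D|<q|A|$. Every round deletes a house, so there are at most $|Y|$ rounds.
\end{proof}

\section{Approval Preferences: Envy Is Governed by Separators}

An \emph{elimination forest} of $G$ is a rooted forest on $\Ag$ such that every edge of $G$ joins a vertex to one of its ancestors. Its \emph{height} is the largest number of vertices on a root-to-leaf path. The least possible height is the \emph{treedepth} of $G$.

\begin{theorem}\label{thm:td}
Given a $2$-level instance and an elimination forest of height at most $k$, an allocation with envy at most $k-1$ can be found in polynomial time.
\end{theorem}
\begin{proof}
We use induction on $n$. The case $n=1$ is trivial, so let $n\ge2$.

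\textbf{Case I: the forest has at least two trees.} The smallest tree has a vertex set $A$ with $2|A|\le n\le m$. Serve $A$ without envy by Lemma~\ref{lem:auction}, and apply induction to the remaining agents and houses. No edge of $G$ leaves $A$, so no further envy arises.

\textbf{Case II: the forest is one tree, with root $g$.} Then $k\ge2$. We use the alternating-path decomposition of Dulmage and Mendelsohn~\cite{dm}, which also underlies envy-free matchings~\cite{aigner}. Take a maximum matching between $\Ag\setminus\{g\}$ and preferred houses. Let $Z$ be the set of agents of $\Ag\setminus\{g\}$ reachable by alternating paths from the unmatched ones, including those agents themselves. Let $O$ be the set of houses preferred by some agent of $Z$. There is no augmenting path, so every house of $O$ is matched to an agent of $Z$.

Each agent outside $Z\cup\{g\}$ is therefore matched to a house outside $O$. Give it that house, which makes it happy. The matching has fewer than $m$ edges, so some house is unmatched. This house also lies outside $O$, and we give it to $g$.

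No agent of $Z$ prefers a house allocated so far, and at least $|Z|$ houses remain. If $Z=\emptyset$, only $g$ can be envious. Otherwise, restricting the ancestor order to $Z$ gives an elimination forest of $G[Z]$ of height at most $k-1$. Induction serves $Z$ with at most $k-2$ envious agents, and $g$ adds at most one.

Each case makes at most one recursive call, so the running time is polynomial.
\end{proof}

\begin{corollary}\label{cor:approval}
For $0<\beta<1$, a hereditary class satisfies $W_2(G)=O(n^\beta)$ if and only if it is $\beta$-separable. The largest value of $W_2(G)$ over graphs with at most $n$ vertices is $\Theta(\sqrt n)$ for planar graphs, and $\Theta(\log n)$ for trees and for every fixed positive bound on the treewidth.
\end{corollary}
\begin{proof}
In a hierarchy for $\Ag$, arrange each $S_t$ in a chain below the separators of the ancestors of $t$. This is an elimination forest of height at most $w(n)$. Theorem~\ref{thm:td} and~\eqref{eq:w} now give all the upper bounds.

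For the converse we use an observation from the reduction for cubic graphs in~\cite{dhar}. Let $m=n\ge2$, and let everyone prefer the same $\lfloor n/2\rfloor$ houses. In any allocation, the envious agents separate the happy agents from the rest, and both sides have size at most $\lceil n/2\rceil\le 2n/3$. So $G$ has a balanced separator of size at most $W_2(G)$. This proves the equivalence. It also proves the planar lower bound, since square grids need separators of size $\Omega(\sqrt n)$~\cite{lt79}.

For trees we count runs in binary expansions, as in~\cite{hosseini24}. Take the complete binary tree with $n=m=4^s-1$, and let everyone prefer the same $n/3$ houses. If the envy is $e$, at most $3e$ edges join happy to unhappy agents. The number $n/3$ of happy agents is then a signed sum of at most $3e+1$ subtree sizes, one for each such edge and possibly one for the root. Each size has the form $2^i-1$, so $n/3$ is a signed sum of at most $6e+2$ powers of two. Add the positive terms first. Each term increases the number of runs of ones in the partial sum by at most one. Since $n/3=\sum_{i<s}4^i$ has $s$ runs, $e\ge(s-2)/6$.
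\end{proof}

\section{Algorithms for Three or More Levels}

The proof of Theorem~\ref{thm:td} uses the fact that an agent who gets a preferred house can never be envious. With three levels, a good house may still be worse than a neighbour's, and we need a different method. Throughout this section, $G$ comes from a $\beta$-separable class, $n\ge2$, and we throw away houses so that $m=n$.

\subsection{Graphs of Bounded Degree}

If degrees are small, we can afford to write off the separator and all its neighbours.

\begin{proposition}\label{prop:deg}
If $G$ has maximum degree $\Delta\ge1$ and $q\le n$, then $W_q(G)=O(\Delta q^{1-\beta}n^\beta)$ for $\beta>0$, and $W_q(G)=O(\Delta q\log n)$ for $\beta=0$.
\end{proposition}
\begin{proof}
Suppose that $x\ge2q$ agents are waiting, meaning that they are neither served nor set aside. Apply Lemma~\ref{lem:divide} to them with $B=\lfloor x/(2q)\rfloor$, and set aside the $O(q^{1-\beta}x^\beta)$ removed agents. While at least $x/2$ agents are waiting, at least $qB$ houses are free, so Lemma~\ref{lem:auction} serves another block without internal envy. Then repeat with the fewer than $x/2$ agents still waiting. When fewer than $2q$ remain, set them aside too. Allocate the remaining houses arbitrarily. Only agents set aside and their neighbours can be envious. Summing over the rounds gives the bounds.
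\end{proof}

\subsection{Serving a Single Block}

For arbitrary degrees, the houses left for the separator must be coveted by few agents. Lemma~\ref{lem:auction} works against this goal, because it skips popular houses and many blocks may skip the same ones. The next lemma lets a block pay for the houses it skips by removing houses of comparable weight.

Fix $B\in[n]$, and put
\[w=w(B),\qquad T=\lceil qB(1+3\lambda\ln n)\rceil=O(qB\log^2n).\]

\begin{lemma}\label{lem:block}
Let $A$ be a set of agents with $1\le|A|\le B$. Let $P$ be a set of at least $qB$ houses, with positive rational weights $\mu$. There are an injection $\phi:A\to P$ and a set $Q\subseteq P\setminus\phi(A)$ such that
\begin{enumerate}
\item[(i)] $|Q|\le w$, and at most $w$ agents of $A$ envy a neighbour in $A$;
\item[(ii)] with $\nu(h)=|\{a\in A:u_a(h)>u_a(\phi(a))\}|$, we have
$\sum_{h\in P}\mu(h)\nu(h)\le T\cdot\mu(\phi(A)\cup Q)$.
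\end{enumerate}
Given a hierarchy for $A$, they can be found in polynomial time.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:auction} to $A$ and $P$ with all $r_a=0$. We obtain $D\subseteq P$ with $|D|<q|A|$, and an injection $\phi_0$ that gives every agent one of its best houses in $P\setminus D$. Let
\[M_a=\{h\in P:u_a(h)>u_a(\phi_0(a))\}\subseteq D.\]
Call a pair $(\phi,Q)$ \emph{admissible} if it satisfies (i) and $u_a(\phi(a))\ge u_a(\phi_0(a))$ for every $a\in A$. Say that it \emph{uses} the houses of $\phi(A)\cup Q$. For an admissible pair, the left side of (ii) is at most $\sum_a\mu(M_a)$. If $D=\emptyset$, the pair $(\phi_0,\emptyset)$ works, so assume that $D\ne\emptyset$. We first prove an unweighted statement.

\begin{claim}\label{clm}
For every nonempty $Y\subseteq D$, we can find an admissible pair that uses $x(Y)\ge1$ houses of $Y$, where $\sum_{a\in A}|M_a\cap Y|\le3qB\lambda\cdot x(Y)$.
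\end{claim}
\begin{proof}[Proof of Claim~\ref{clm}]
Fix a hierarchy for $A$, and consider the following candidates.
\begin{itemize}
\item The pair $(\phi_0,Q)$, where $Q$ consists of $\min(w,|Y|)$ houses of $Y$. It is admissible.
\item For each node $t$, the pair $(\phi_t,\emptyset)$ defined as follows. Apply Lemma~\ref{lem:auction} to $V_t$ and $Y$ with $r_a=u_a(\phi_0(a))$, obtaining sets $D_t$ and $X_t$. The agents of $X_t$ move to their new houses in $Y\setminus D_t$. All other agents keep their houses under $\phi_0$.
\end{itemize}
We check that $(\phi_t,\emptyset)$ is admissible. The map $\phi_t$ is injective because $Y\cap\phi_0(A)=\emptyset$. No agent is worse off, so nobody envies the holder of a house in $\phi_0(A)$. By Lemma~\ref{lem:auction}, no agent of $V_t$ values a house of $Y\setminus D_t$ above its own, whether or not it moved. So every envious agent is a neighbour of $V_t$ in $A\setminus V_t$, and there are at most $w$ of those.

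Let $x=x(Y)$ be the largest number of houses of $Y$ used by a candidate, and write $k_a=|M_a\cap Y|$. If $x=|Y|$, then $\sum_ak_a\le Bx$ and we are done. Otherwise the first candidate shows that $x\ge w$. In particular, $|S_t|\le x$ for every $t$.

Call $a\in V_t$ \emph{rich at $t$} if $k_a\ge q|V_t|$. Since $|D_t|<q|V_t|$, an agent that is rich at $t$ belongs to $X_t$. Hence at most $x$ agents are rich at any node. No agent is rich at the root, because $k_a\le|D|<q|A|$.

The nodes $t$ with $a\in V_t$ form a path from the root to the node whose separator contains $a$. Charge $a$ to the last node $t$ of this path at which it is not rich. Then $k_a<q|V_t|$, and $a$ either lies in $S_t$ or is rich at one of the at most two children of $t$. So each node is charged at most $3x$ times, and
\[\sum_ak_a\le3xq\sum_t|V_t|\le3xqB\lambda.\qedhere\]
\end{proof}

Let $\mu^*$ be the largest weight in $D$. For $0<\theta\le\mu^*$, put $Y_\theta=\{h\in D:\mu(h)\ge\theta\}$, and let $\Gamma=\max_\theta\theta\,x(Y_\theta)$. This maximum is attained at the weight of some house of $D$, so we can find it by trying $|D|$ values. Note that $\Gamma\ge\mu^*$. We output the pair that attains the maximum. It uses houses of total weight at least $\Gamma$.

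The sum $\sum_a|M_a\cap Y_\theta|$ is at most $|A||D|\le qB^2$. By Claim~\ref{clm}, it is also at most $3qB\lambda\Gamma/\theta$. Therefore
\[
\sum_a\mu(M_a)=\int_0^{\mu^*}\sum_a|M_a\cap Y_\theta|\,d\theta
\le\frac{\Gamma}{B}\,qB^2+\int_{\Gamma/B}^{\Gamma}\frac{3qB\lambda\Gamma}{\theta}\,d\theta
=qB\Gamma(1+3\lambda\ln B)\le T\Gamma .
\]
This proves (ii).
\end{proof}

\subsection{Graphs of Arbitrary Degree}

\begin{theorem}\label{thm:main}
Let $G$ be a graph with $n\ge2$ vertices from a $\beta$-separable class, and let $\gamma=(1-\beta)/(2-\beta)$. Every $q$-level instance on $G$ has an allocation with envy
\[O\big(q^\gamma n^{1-\gamma}\log^{3\gamma}n\big)\ \text{ if }\beta>0,\qquad O\big(\sqrt{qn}\,\log^2n\big)\ \text{ if }\beta=0.\]
If the separators of the class can be found in deterministic polynomial time, so can the allocation.
\end{theorem}
\begin{proof}
We show that for every $B\in[n]$ we can achieve envy
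\begin{equation}\label{eq:main}
O\big(nw/B+qB\log^3n\big).
\end{equation}

\textbf{Agents served last.} Lemma~\ref{lem:divide} removes a set $S_0$ of $O(nw/B)$ agents and leaves $\kappa\le6n/B$ blocks. We may assume that $w\kappa+qB\le n/2$, since otherwise every allocation satisfies~\eqref{eq:main}. At least $n/2$ agents have degree at most $4d$. Choose a set $R$ of $w\kappa+qB$ of them.

Start with $S=S_0\cup R$. While some agent outside $S$ has more than $2d$ neighbours in $S$, add it to $S$. If $y$ agents are added, then $G[S]$ has at least $2dy$ edges and at most $d(|S_0\cup R|+y)$ edges. So $y\le|S_0\cup R|$, and $|S|=O(nw/B+qB)$. Remove the agents of $S$ from the blocks, and drop any block that becomes empty. Every agent in a block now has at most $2d$ neighbours in $S$.

\textbf{Serving the blocks.} We maintain a pool $P$ of houses. Initially $P=\Ho$ and all weights are $1$. For each block $A$ in turn, apply Lemma~\ref{lem:block}. Allocate $\phi(A)$, give the houses of $Q$ to agents of $R$ who have none yet, and remove all these houses from the pool. Then multiply the weight of each house $h$ still in the pool by $1+\nu(h)/T$. This is a multiplicative weights update~\cite{ahk}.

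At most $w\kappa$ agents of $R$ are served in this way, so at least $qB$ of them remain unserved. Since $|P|$ equals the number of unserved agents, $|P|\ge qB$ holds throughout, as Lemma~\ref{lem:block} requires.

By (ii), the weight added in a step is at most the weight removed. So the total weight of the pool never exceeds $n$. Say that an agent $a\notin S$ \emph{covets} a house $h$ if $u_a(h)>u_a(\phi(a))$. Consider a house $h$ of the final pool. It was in the pool at every step, so the number of agents that covet it is the sum of $\nu(h)$ over all steps. In each step $\nu(h)\le B\le T$, and hence $1+\nu(h)/T\ge2^{\nu(h)/T}$. The final weight of $h$ is at most $n$. It follows that
\begin{equation}\label{eq:covet}
\text{each house of the final pool is coveted by at most $T\log n$ agents.}
\end{equation}

\textbf{Serving the rest.} Let $S'\subseteq S$ be the set of unserved agents, so that $|S'|=|P|$. Let the cost of giving $h\in P$ to $b\in S'$ be the number of neighbours of $b$ outside $S$ that covet $h$. For fixed $h$, these costs sum over $b$ to at most $2dT\log n$, by~\eqref{eq:covet} and the choice of $S$. A uniformly random bijection uses each pair with probability $1/|P|$, so its expected cost is at most $2dT\log n$. We complete the allocation with a perfect matching of minimum cost.

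\textbf{Counting the envy.} There are no edges between blocks. So an envious agent lies in $S$, has a neighbour in $R$, envies an agent of its own block, or envies an agent of $S'$. The envy is therefore at most
\[|S|+4d|R|+w\kappa+2dT\log n,\]
which proves~\eqref{eq:main}.

For $\beta>0$ take $B=\lceil(n/(q\log^3n))^{1/(2-\beta)}\rceil$, and for $\beta=0$ take $B=\lceil\sqrt{n/q}/\log n\rceil$. If the quantity being rounded is below $1$, the claimed bound is $\Omega(n)$ and there is nothing to prove. Otherwise~\eqref{eq:w} and~\eqref{eq:main} give the theorem. Each weight is a product of at most $n$ fractions with denominator $T$, so all numbers have polynomial length.
\end{proof}

Algorithm~\ref{alg} summarizes the procedure.

\begin{algorithm}[ht]
\caption{Allocation with few envious agents}\label{alg}
\begin{algorithmic}[1]
\State Compute $R$, $S$ and the blocks; set $P\gets\Ho$ and $\mu(h)\gets1$ for all $h$
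\For{each block $A$}
\State Obtain $\phi$, $Q$ and $\nu$ from Lemma~\ref{lem:block}
\State Serve $A$ by $\phi$, and give $Q$ to unserved agents of $R$
\State $P\gets P\setminus(\phi(A)\cup Q)$, and $\mu(h)\gets\mu(h)(1+\nu(h)/T)$ for all $h\in P$
\EndFor
\State Give $P$ to the unserved agents by a minimum-cost perfect matching
\end{algorithmic}
\end{algorithm}

\section{Lower Bounds for Various Separator Sizes}\label{sec:lower}

We now show that the exponents of both $n$ and $q$ in Theorem~\ref{thm:main} are optimal.

\begin{theorem}\label{thm:lower}
For $3\le q\le n$ and $n$ sufficiently large, there are $q$-level instances with at most $n$ agents in which every allocation has envy
\begin{enumerate}
\item[(a)] $\Omega(\sqrt{qn})$, where the graph is a tree;
\item[(b)] $\Omega(q^{1/3}n^{2/3})$, where the graph is planar;
\item[(c)] $\Omega(q^\gamma n^{1-\gamma})$, where $0<\beta<1$ is arbitrary, $\gamma=(1-\beta)/(2-\beta)$, and the graph lies in a $\beta$-separable class that depends only on $\beta$.
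\end{enumerate}
\end{theorem}

All three parts use one construction. A \emph{$(k,\rho)$-cell} is a graph $F$ with $2k$ vertices, $k$ of which are called \emph{ports}, with the following property: for every vertex set $J$ with $\rho|J|<k$, the graph $F-J$ has a component with at least $2k-\rho|J|$ vertices. Fix such a cell and integers $r\ge1$, $p=q-2$ and $\tau\ge2p$.
\begin{itemize}
\item There are $r$ \emph{districts}, each consisting of $\tau$ disjoint copies of $F$. One more agent, the \emph{hub}, is adjacent to all ports. This makes $2r\tau k+1$ agents.
\item Each district owns $p$ groups of $k$ \emph{special} houses. We add \emph{plain} houses until there are as many houses as agents.
\item An agent in a district gives level $2+j$ to the $j$-th group of that district, level $2$ to plain houses, and level $1$ to the special houses of other districts. The hub is indifferent between all houses.
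\end{itemize}

\begin{lemma}\label{lem:hub}
Consider an allocation with envy $e$. If the hub holds a special house, then $e\ge\tau k/2$. If the hub holds a plain house, then the cells together hold at most $2\rho e$ special houses. Both statements remain true if we add plain houses and agents that are not adjacent to any cell.
\end{lemma}
\begin{proof}
Suppose that the hub holds a special house. Each of the $\tau k$ ports of the district that owns it is envious, unless that port holds one of the $pk$ houses of the district. So $e\ge(\tau-p)k\ge\tau k/2$.

Now suppose that the hub holds a plain house. Fix a cell, and let $J$ be its set of envious agents. We show that the cell holds at most $2\rho|J|$ special houses. This is clear if $\rho|J|\ge k$. Otherwise $F-J$ has a component with at least $2k-\rho|J|>k$ agents. These agents have the same preferences and are not envious, so by connectivity they all hold houses of one level. That level is not above $2$, since each such level contains only $k$ houses. It is not $1$, since the component contains a port, which would envy the hub. So the component holds plain houses, and the cell holds at most $\rho|J|$ special houses. Summing over the cells completes the proof.
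\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
All $rpk$ special houses are allocated, so Lemma~\ref{lem:hub} gives
\[e\ge\min\{\tau k/2,\ rpk/(2\rho)\}.\]
Each part below has one free parameter, which we take as large as $n$ allows. If $n/q$ is too small for any choice, we first decrease $q$ by a constant factor.

\textbf{(a)} An edge with one port is a $(1,1)$-cell, and the resulting graph is a tree. Take $\tau=2pr$. There are $4pr^2+1$ agents, and $e\ge pr/2=\Omega(\sqrt{qn})$.

\textbf{(b)} Take an $\ell\times\ell$ grid, and attach $\ell$ pendant ports to each vertex of the top row. A column together with its ports is connected and has $2\ell$ vertices. If $|J|<\ell/2$, then at least $\ell-|J|$ of these extended columns avoid $J$, and a row that avoids $J$ connects them. So this graph is an $(\ell^2,2\ell)$-cell. All ports lie on the outer face, so the graph stays planar when the hub is added. Take $r=\ell$ and $\tau=2p$. There are $4p\ell^3+1$ agents, and $e\ge p\ell^2/4=\Omega(q^{1/3}n^{2/3})$.

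\textbf{(c)} Take a cubic expander on $z=\Theta(\ell^{\beta/(1-\beta)})$ vertices. By expansion, deleting any $j$ of its vertices leaves a component with $z-O(j)$ vertices (see~\cite{hlw}). Subdivide every edge $\ell$ times, and attach a pendant port to every vertex. The number of ports is $k=\Theta(z\ell)=\Theta(\ell^{1/(1-\beta)})$.

Given $J$, delete from the expander the nearest original vertex to each vertex of $J$. The subdivision of the large remaining component, with its ports, avoids $J$ and misses only $O(\ell|J|)$ vertices. So we have a $(k,O(\ell))$-cell. Take $r=\ell$ and $\tau=2p$. There are $\Theta(qk^{2-\beta})$ agents, and $e=\Omega(qk)=\Omega(q^\gamma n^{1-\gamma})$.

It remains to find a small separator in each $x$-vertex induced subgraph. Delete the hub. At most one cell contains more than $x/2$ of the vertices. In that cell, delete one internal vertex from each subdivided edge that is present in full. This deletes at most
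\[\min\{x/\ell,\ 3z/2\}\le(x/\ell)^\beta(3z/2)^{1-\beta}=O(x^\beta)\]
vertices and turns the cell into a forest. Delete a centroid of its largest tree. All components now have at most $x/2$ vertices, so they can be grouped into two sides of size at most $2x/3$.
\end{proof}

For utilities $v_a:\Ho\to[0,1]$, call $a$ \emph{$\varepsilon$-envious} if $v_a(\phi(b))>v_a(\phi(a))+\varepsilon$ for some neighbour $b$. The jump between two and three levels becomes a threshold at $\varepsilon=1/2$.

\begin{corollary}\label{cor:cardinal}
On planar graphs with arbitrary utilities in $[0,1]$, the worst-case minimum number of $\varepsilon$-envious agents is $\Theta(\sqrt n)$ for $1/2\le\varepsilon<1$. For $1/n\le\varepsilon<1/2$, it lies between $\Omega(\varepsilon^{-1/3}n^{2/3})$ and $O(\varepsilon^{-1/3}n^{2/3}\log n)$.
\end{corollary}
\begin{proof}
Let $q=\lceil1/\varepsilon\rceil$. Cutting $[0,1]$ into $q$ intervals of length at most $\varepsilon$ gives a $q$-level instance in which every $\varepsilon$-envious agent is envious. Conversely, giving level $i$ the utility $(i-1)/(q-1)$ turns envy into $\varepsilon$-envy, because $1/(q-1)>\varepsilon$. Now apply Corollary~\ref{cor:approval} and Theorems~\ref{thm:main} and~\ref{thm:lower}.
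\end{proof}

\section{Complexity of Improving on the Guarantees}

One might hope to do better on instances whose optimum is small. We rule this out by reductions from the following form of the PCP theorem, due to Feige~\cite{feige}. Consider 3-CNF formulas with $N$ variables and $M=5N/3$ clauses, in which every variable occurs in exactly five clauses. For some constant $\delta>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $\delta M$ clauses.

Both reductions have a \emph{key} house for each variable and a house $h_C$ for each clause $C$. The key of a literal is the key of its variable.

\begin{theorem}\label{thm:hard3}
There is a constant $\eta>0$ such that, for $3$-level instances with $m=n$, it is NP-hard to distinguish minimum envy $0$ from minimum envy at least $\eta n^{2/3}$ on planar graphs, and from minimum envy at least $\eta\sqrt n$ on trees.
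\end{theorem}
\begin{proof}
Take the construction of Section~\ref{sec:lower} with $p=1$ and $rk\ge N+M$. Designate $N+M$ of the special houses as the keys and the clause houses. Add the following agents, and one plain house for each of them.
\begin{itemize}
\item For each literal $\sigma$, add an agent $y_\sigma$ adjacent to the hub. It gives level $2$ to its key and to plain houses, and level $1$ to all other houses.
\item For each clause $C$ containing $\sigma$, add an agent $z_{\sigma,C}$ adjacent only to $y_\sigma$. It gives level $3$ to plain houses, level $2$ to $h_C$ and the key of $\sigma$, and level $1$ to all other houses.
\item Add $rk-N-M$ indifferent \emph{padding} agents, adjacent only to the hub.
\end{itemize}
The \emph{gadget} of $\sigma$ consists of $y_\sigma$ and the at most five agents $z_{\sigma,C}$. These additions keep a planar graph planar and a tree a tree.

\textbf{Forward direction.} Fix a satisfying assignment. Give each key to $y_\sigma$, where $\sigma$ is the true literal of its variable. Give each $h_C$ to $z_{\sigma,C}$ for one true literal $\sigma\in C$. Give the other special houses to the padding agents, and plain houses to everyone else. The cells hold and see only plain houses. Every other agent is at its top level, except that a holder of $h_C$ is at level $2$ and sees only its key. So the envy is $0$.

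\textbf{Reverse direction.} Suppose that every assignment violates at least $\delta M$ clauses, and consider an allocation with envy $e<\tau k/2$. By Lemma~\ref{lem:hub}, the hub holds a plain house. Call a gadget \emph{intact} if it has no envious agent. In an intact gadget, $y_\sigma$ holds a plain house or its key. An agent $z_{\sigma,C}$ in it can hold a special house only if $y_\sigma$ holds the key, and that house must then be $h_C$.

Make $\sigma$ true whenever $y_\sigma$ holds its key. This is consistent because each variable has one key; set the remaining variables arbitrarily. Every clause whose house lies in an intact gadget is satisfied. So the intact gadgets hold at most $N+(1-\delta)M$ special houses. The other gadgets hold at most $6e$, and the padding agents at most $rk-N-M$. Hence the cells hold at least $\delta M-6e$ special houses. By Lemma~\ref{lem:hub}, every allocation therefore has envy at least
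\[\min\{\tau k/2,\ \delta M/(2\rho+6)\}.\]

For planar graphs, use part (b) of the proof of Theorem~\ref{thm:lower} with $\ell=\lceil(N+M)^{1/3}\rceil$. Then $n=\Theta(M)$ and the bound is $\Omega(n^{2/3})$. For trees, use part (a) with $r=N+M$. Then $n=\Theta(M^2)$ and the bound is $\Omega(\sqrt n)$.
\end{proof}

\begin{theorem}\label{thm:hard2}
There is a constant $\eta>0$ such that, for approval preferences with $m=n$ on planar graphs of maximum degree at most six, it is NP-hard to distinguish minimum envy $0$ from minimum envy at least $\eta\sqrt n$. Deciding whether the minimum envy is $0$ is NP-hard even on trees of maximum degree at most six.
\end{theorem}
\begin{proof}
The special houses are now exactly the keys and the clause houses. Let $\ell=\lceil\sqrt{2(N+M)}\,\rceil$.
\begin{itemize}
\item Take an $\ell\times\ell$ grid of agents who prefer exactly the special houses. Choose a distinct grid agent, the \emph{anchor} of $\sigma$, for each literal $\sigma$.
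\item Attach to this anchor an agent $g_\sigma$, who prefers all special houses except the key of $\sigma$.
\item Attach to $g_\sigma$ an agent $y_\sigma$, who prefers all special houses.
\item For each clause $C$ containing $\sigma$, attach to $y_\sigma$ an agent $z_{\sigma,C}$, who prefers $h_C$, the key of $\sigma$, and all plain houses.
\end{itemize}
The gadget of $\sigma$ consists of $g_\sigma$, $y_\sigma$ and the agents $z_{\sigma,C}$, so it has at most seven agents. Add plain houses until $m=n$. The graph is planar, its degrees are at most six, and $n=\Theta(M)$.

\textbf{Forward direction.} Place the keys and clause houses as in Theorem~\ref{thm:hard3}, and plain houses everywhere else. All agents $z_{\sigma,C}$ are happy, and so is $y_\sigma$ for each true $\sigma$. No other agent sees a house that it prefers. So the envy is $0$.

\textbf{Reverse direction.} Suppose that every assignment violates at least $\delta M$ clauses, and consider an allocation with envy $e<\ell/2$. The rows and columns that contain no envious agent form a connected set $U$ with more than $\ell^2/2\ge N+M$ agents. The houses held in $U$ are either all special or all plain, and there are too few special houses for the former. At most $e^2$ grid agents lie outside $U$.

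Call a gadget intact if its anchor lies in $U$ and it has no envious agent. All but at most $e^2+e$ gadgets are intact. In an intact gadget, $g_\sigma$ holds a plain house, since the anchor is not envious. So $y_\sigma$ holds a plain house or its key. In the first case, every $z_{\sigma,C}$ holds a plain house, since $y_\sigma$ is not envious. In the second case, every $z_{\sigma,C}$ must be happy, so it holds a plain house or $h_C$.

As before, the intact gadgets hold at most $(1-\delta)M$ clause houses. The other clause houses lie in the grid outside $U$ or in the remaining gadgets. Hence $\delta M\le e^2+7(e^2+e)\le15e^2$. Every allocation thus has envy at least $\min\{\ell/2,\sqrt{\delta M/15}\}=\Omega(\sqrt n)$.

For trees, replace the grid by a path with $\ell^2$ agents. The forward direction is unchanged. If $e=0$, the whole path holds plain houses and every gadget is intact, so the formula is satisfiable.
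\end{proof}

\section{Conclusion}

With a bounded number of preference levels, separators of size $O(n^\beta)$ for some $\beta<1$ ensure that all but a vanishing fraction of the agents can be kept free of envy. On trees and planar graphs we have determined this fraction up to constant factors for two levels, and up to logarithmic factors for more.

Several questions remain. Can the logarithmic factors in Theorem~\ref{thm:main} be removed? Can treedepth be replaced by a function of pathwidth in Theorem~\ref{thm:td}? Finally, our guarantees say nothing about happiness, and some trade-off is necessary. On a perfect matching in which each pair prefers a single house of its own, every happy agent has an envious partner. It would be interesting to know how closely an efficient algorithm can approach the best happiness achievable with a given amount of envy.

\begin{thebibliography}{99}
\small
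\bibitem{aigner} E. Aigner-Horev and E. Segal-Halevi. Envy-free matchings in bipartite graphs and their applications to fair division. \emph{Information Sciences} 587, 2022.
\bibitem{ast} N. Alon, P. Seymour and R. Thomas. A separator theorem for graphs with an excluded minor and its applications. \emph{STOC}, 1990.
\bibitem{ahk} S. Arora, E. Hazan and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. \emph{Theory of Computing} 8, 2012.
\bibitem{beynier} A. Beynier, Y. Chevaleyre, L. Gourv\`es, A. Harutyunyan, J. Lesca, N. Maudet and A. Wilczynski. Local envy-freeness in house allocation problems. \emph{Autonomous Agents and Multi-Agent Systems} 33, 2019.
\bibitem{dhar} A. Dhar, A. Hota, P. Dey and S. Kolay. Minimizing envy and maximizing happiness in graphical house allocation. arXiv:2505.00296, 2025.
\bibitem{dm} A. L. Dulmage and N. S. Mendelsohn. Coverings of bipartite graphs. \emph{Canadian Journal of Mathematics} 10, 1958.
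\bibitem{dn} Z. Dvo\v{r}\'ak and S. Norin. Strongly sublinear separators and polynomial expansion. \emph{SIAM Journal on Discrete Mathematics} 30, 2016.
\bibitem{feige} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM} 45, 1998.
\bibitem{gan} J. Gan, W. Suksompong and A. A. Voudouris. Envy-freeness in house allocation problems. \emph{Mathematical Social Sciences} 101, 2019.
\bibitem{hlw} S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. \emph{Bulletin of the AMS} 43, 2006.
\bibitem{hosseini24} H. Hosseini, A. McGregor, R. Sengupta, R. Vaish and V. Viswanathan. Tight approximations for graphical house allocation. \emph{AAMAS}, 2024. arXiv:2307.12482.
\bibitem{hosseini23} H. Hosseini, J. Payan, R. Sengupta, R. Vaish and V. Viswanathan. Graphical house allocation. \emph{AAMAS}, 2023. arXiv:2301.01323.
\bibitem{inamdar} T. Inamdar, P. Jain and P. Pandey. Minimum envy graphical house allocation beyond identical valuations. arXiv:2601.15864, 2026.
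\bibitem{kamiyama} N. Kamiyama, P. Manurangsi and W. Suksompong. On the complexity of fair house allocation. \emph{Operations Research Letters} 49, 2021.
\bibitem{lrt} R. J. Lipton, D. J. Rose and R. E. Tarjan. Generalized nested dissection. \emph{SIAM Journal on Numerical Analysis} 16, 1979.
\bibitem{lt79} R. J. Lipton and R. E. Tarjan. A separator theorem for planar graphs. \emph{SIAM Journal on Applied Mathematics} 36, 1979.
\bibitem{lt80} R. J. Lipton and R. E. Tarjan. Applications of a planar separator theorem. \emph{SIAM Journal on Computing} 9, 1980.
\bibitem{madathil} J. Madathil, N. Misra and A. Sethia. The cost and complexity of minimizing envy in house allocation. arXiv:2406.09744, 2024.
\end{thebibliography}
\end{document}
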